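# A short proof of the limit theorem for Hill and extreme quantile estimators under approximation errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pere, Avelin, Garino, Ilmonen and Viitasaari showed that the Hill estimator and the associated extreme quantile estimator keep their classical limits when an i.i.d. heavy-tailed sample is replaced by sufficiently good approximations. Let $U$ be the tail quantile function and $k$ an intermediate sequence. A maximal error of order $o_{\mathbb P}(U(n/k))$ suffices for consistency of the Hill estimator. An error of order $o_{\mathbb P}(U(n/k)/\sqrt k)$ suffices for asymptotic normality, under the usual second-order, bias and, for quantiles, extrapolation conditions. We give a short direct proof under the same assumptions. All three statements are read off from one expansion of the largest order statistics, in which the approximation error is part of the remainder. No limit theorem for the error-free estimators is used.

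**Keywords:** Regular variation, Approximation error, Hill estimator, Extreme quantile estimation

**AMS subject classification:** 62G32, 60G70

## 1. Introduction

In insurance, finance and other fields with heavy-tailed data, the quantity whose extremes matter often has to be computed rather than observed. A typical example is the norm of a random function that is recorded only on a grid. Tail estimators are then evaluated at approximations of the true values. Pere, Avelin, Garino, Ilmonen and Viitasaari [7, Theorem 1] gave conditions on the largest error under which the Hill estimator [5] and the extreme quantile estimator of Weissman [11] behave as if there were no error. In this article we give a simpler proof of their theorem.

The original proof has two layers. First, each estimator is compared with its error-free version. This takes a lemma on order statistics, a case analysis and a series estimate for the logarithm, and a separate argument for the quantile estimator. Second, three limit theorems for the error-free estimators are imported from [2, Theorems 3.2.2, 3.2.5 and 4.3.8].

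We replace both layers by one formula. Regular variation expresses the logarithms of the largest order statistics through Pareto variables, up to a remainder. The error conditions of [7] make the approximation error small enough to be absorbed in this remainder. Averaging the resulting expansion gives consistency and asymptotic normality of the Hill estimator in a single computation, and its value at the threshold settles the quantile estimator. Besides elementary probability, we need only a deterministic inequality for regularly varying functions [3]. That inequality also underlies the textbook limit theorems, which come out here as the case of zero error.

Each ingredient is classical, and our contribution is the economy of their combination. Pareto representations and uniform inequalities are the standard tools for the error-free Hill estimator [2, Section 3.2]. Bobbia, Dombry and Varron [1] use them in a coupling argument, and also treat the quantile estimator on the logarithmic scale. Monotonicity of order statistics is used to control errors in [7] and, for latent variables, in [10]. Comparison with an error-free estimator is applied to the moment estimator in [8]. Closest in spirit is the work of Girard, Stupfler and Usseglio-Carleve [4] on regression residuals, where the errors are absorbed into a Gaussian approximation of the tail quantile process. We need no such process approximation.

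Section 2 states the theorem, and Section 3 recalls its application to discretised norms. The proofs are given in the appendices.

## 2. General framework

Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with distribution function $F$, and let $X_{1,n}\le\dots\le X_{n,n}$ be their order statistics. Write $U(t)=U_X(t)=F^{\leftarrow}(1-1/t)$, $t>1$, where $F^\leftarrow$ is the left-continuous inverse. We do not assume that $F$ is continuous or that $X$ is positive. For $x>0$, put

$$\psi_\rho(x)=\frac{x^\rho-1}{\rho}\quad(\rho<0),\qquad \psi_0(x)=\log x.$$

**Definition 1** (Heavy tails). *For $\gamma>0$, we write $X\in RV_\gamma$ if $U$ is eventually positive and $U(tx)/U(t)\to x^\gamma$ as $t\to\infty$, for every $x>0$.*

**Definition 2** (Second-order condition). *For $\gamma>0$ and $\rho\le0$, we write $X\in 2RV_{\gamma,\rho}$ if $X\in RV_\gamma$ and there is a function $A$ of constant sign, tending to zero at infinity, such that*

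$$\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\psi_\rho(x)\qquad\text{for every }x>0.$$

The available data are random variables $\hat X_1,\dots,\hat X_n$. They may change with $n$, and may depend on each other and on the true sample in any way. For $1\le k<n$ and $p\in(0,1)$, we estimate $\gamma$ and $x_p=U(1/p)$ by

$$\hat\gamma_n=\frac1k\sum_{i=0}^{k-1}\log\frac{\hat X_{n-i,n}}{\hat X_{n-k,n}},\qquad \hat x_p=\hat X_{n-k,n}\,d_n^{\hat\gamma_n},\qquad\text{where } d_n=\frac{k}{np}.\tag{1}$$

If $\hat X_{n-k,n}\le0$, the estimators may be defined arbitrarily. The proof shows that this event has probability tending to zero.

**Theorem 1** ([7, Theorem 1]). *Let $X\in RV_\gamma$ with $\gamma>0$, let $k=k_n\to\infty$ with $k/n\to0$, and put*

$$C_n=\frac{\max_i|\hat X_i-X_i|}{U(n/k)}.$$

1. *If $C_n=o_{\mathbb P}(1)$, then $\hat\gamma_n\xrightarrow{\mathbb P}\gamma$.*

2. *If $X\in2RV_{\gamma,\rho}$ with $\rho\le0$, $\sqrt kA(n/k)\to\lambda\in\mathbb R$ and $\sqrt kC_n=o_{\mathbb P}(1)$, then*
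$$\sqrt k(\hat\gamma_n-\gamma)\xrightarrow{d}\Gamma\sim N\Big(\frac{\lambda}{1-\rho},\gamma^2\Big).$$

3. *If the assumptions of Part 2 hold with $\rho<0$, and $p=p_n$ satisfies $np=o(k)$ and $\log(np)=o(\sqrt k)$, then*
$$\frac{\sqrt k}{\log d_n}\Big(\frac{\hat x_p}{x_p}-1\Big)\xrightarrow{d}\Gamma.$$

The errors enter the proof through a single inequality, which has two further consequences. Both are justified at the end of Appendix A.

**Remark 1.** *Larger observations may carry larger errors: Theorem 1 remains true with $C_n$ replaced by*

$$C_n^*=\max_i\frac{|\hat X_i-X_i|}{\max\{X_i,U(n/k)\}}\le C_n.$$

*Related conditions on relative errors appear in [4, 8].*

**Remark 2.** *Let $\tilde\gamma_n$ and $\tilde x_p$ be the estimators (1) computed from the true sample. If their limit theorems are taken as known, as in [7], then the proof reduces to that inequality and the bounds*

$$|\hat\gamma_n-\tilde\gamma_n|\le2\eta_n,\qquad \Big|\log\frac{\hat x_p}{\tilde x_p}\Big|\le(1+2|\log d_n|)\,\eta_n,\qquad\text{where }\eta_n=\max_{0\le i\le k}\Big|\log\frac{\hat X_{n-i,n}}{X_{n-i,n}}\Big|.\tag{2}$$

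## 3. Discretised norms

Let $Y_1,\dots,Y_n$ be i.i.d. random functions on $[0,1]$ and let $X_i=\|Y_i\|_q$, where $1\le q\le\infty$. Suppose that the functions are recorded at $m=m_n$ equidistant points, and set

$$\hat X_i=\Big(\frac1m\sum_{j=0}^{m-1}|Y_i(j/m)|^q\Big)^{1/q}\quad(q<\infty),\qquad \hat X_i=\max_{0\le j<m}|Y_i(j/m)|\quad(q=\infty).$$

Theorem 1 then gives the main application of [7].

**Corollary 1** ([7, Theorem 2 and Corollary 1]). *Suppose that $X\in RV_\gamma$, $k\to\infty$ and $k/n\to0$. Suppose also that $|Y_i(u)-Y_i(v)|\le V_i\,\phi(|u-v|)$ for all $u,v\in[0,1]$. Here the $V_i$ are i.i.d. copies of $V\in RV_{\gamma'}$, $\gamma'>0$, and $\phi\ge0$ is continuous and nondecreasing with $\phi(0)=0$. Then $C_n=O_{\mathbb P}(e_n)$, where*

$$e_n=\phi(1/m)\,\frac{U_V(n)}{U_X(n/k)}.$$

*Consequently, each part of Theorem 1 holds, under its other assumptions, with $e_n$ in place of $C_n$.*

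# Appendices

## A. Proofs of Section 2

We first recall the uniform inequality of Drees [3], in the form given in [2, Theorem B.2.18]. It is stated there for positive $a$, and the negative case follows by changing the sign of $f$.

**Lemma 1.** *Let $\rho\le0$, let $f$ be a measurable function defined near infinity, and let $a$ have constant sign. Suppose that $(f(tx)-f(t))/a(t)\to\psi_\rho(x)$ as $t\to\infty$, for every $x>0$. Then there is a function $a_0$ with $a_0(t)/a(t)\to1$ and the following property: for all $\varepsilon,\delta>0$ there is $t_0$ such that*

$$\Big|\frac{f(tx)-f(t)}{a_0(t)}-\psi_\rho(x)\Big|\le\varepsilon\,x^\rho\max(x^\delta,x^{-\delta})\qquad\text{whenever } t,\,tx\ge t_0.$$

*Proof of Theorem 1.* Put $r=1$ and $\lambda=\rho=0$ in Part 1, and put $r=\sqrt k$ in Parts 2 and 3. In every case $rC_n=o_{\mathbb P}(1)$. Write $t=n/k$, $\psi=\psi_\rho$ and

$$R_n(x)=\log\frac{U(tx)}{x^\gamma U(t)}.$$

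**Regular variation.** In Part 1, Lemma 1 applies to $f=\log U$ and $a=\gamma$. In Parts 2 and 3 it applies to $f(s)=\log(U(s)/s^\gamma)$ and $a=A$, because Definition 2 says that $U(sx)/(x^\gamma U(s))=1+A(s)(\psi(x)+o(1))$ with $A(s)\to0$. In that case $\sqrt k\,a_0(t)\to\lambda$. Take $\delta=1/2$ and note that $\psi(x)/\sqrt x$ is bounded on $[1/2,\infty)$. In both cases we obtain

$$rR_n(x)=\lambda\psi(x)+o(1)\sqrt x\qquad\text{uniformly in }x\ge1/2.\tag{3}$$

In Part 3, the function $\psi$ itself is bounded on $[1/2,\infty)$, so the choice $\delta=-\rho$ gives

$$\sup_{x\ge1/2}|R_n(x)|=O(k^{-1/2}).\tag{4}$$

**Pareto variables.** After enlarging the probability space, we may write $X_i=U(\xi_i)$, where the $\xi_i$ are i.i.d. standard Pareto, that is, $\mathbb P(\xi_i>x)=1/x$ for $x\ge1$. This is the distributional transform [9]: take $1-1/\xi_i$ uniform on $[F(X_i-),F(X_i)]$, independently given the data. Since $U$ is nondecreasing,

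$$X_{n-i,n}=U(tTW_i),\qquad\text{where }T=\frac{\xi_{n-k,n}}{t},\quad W_i=\frac{\xi_{n-i,n}}{\xi_{n-k,n}}\ge1,\quad 0\le i\le k.$$

By Rényi's representation [6], $(W_0,\dots,W_{k-1})$ is distributed as the decreasing rearrangement of $k$ independent standard Pareto variables. Moreover, $1/\xi_{n-k,n}$ has the $\mathrm{Beta}(k+1,n-k)$ distribution, so $1/T$ has mean $1+O(1/k)$ and variance $O(1/k)$. Hence $T=1+O_{\mathbb P}(k^{-1/2})$, and we may work on the event $\{T\ge1/2\}$.

**The expansion.** Order statistics are nondecreasing in each observation and commute with shifts. Therefore $|\hat X_{j,n}-X_{j,n}|\le C_nU(t)$ for all $j$. For $i\le k$ we have $X_{n-i,n}\ge U(t/2)$, and $U(t)/U(t/2)\to2^\gamma$. Thus

$$\max_{0\le i\le k}\Big|\frac{\hat X_{n-i,n}}{X_{n-i,n}}-1\Big|\le C_n\frac{U(t)}{U(t/2)}=o_{\mathbb P}(1/r).\tag{5}$$

In particular, $\hat X_{n-k,n}>0$ with probability tending to one. Taking logarithms and using (3) at $x=TW_i$, we get, uniformly in $0\le i\le k$,

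$$r\log\frac{\hat X_{n-i,n}}{U(t)}=r\gamma\log(TW_i)+\lambda\psi(TW_i)+o_{\mathbb P}(1)\sqrt{W_i}.\tag{6}$$

The last term contains both the remainder in (3) and the approximation error (5).

**Parts 1 and 2.** Subtract from (6) its case $i=k$, in which $W_k=1$, and average over $i<k$. Since $\psi(TW_i)-\psi(T)=T^\rho\psi(W_i)$, this gives

$$r(\hat\gamma_n-\gamma)=\gamma r\Big(\frac1k\sum_{i<k}\log W_i-1\Big)+\frac{\lambda T^\rho}{k}\sum_{i<k}\psi(W_i)+\frac{o_{\mathbb P}(1)}{k}\sum_{i<k}\sqrt{W_i}.$$

The sums do not depend on the ordering, so they are distributed as sums of i.i.d. terms. For a standard Pareto variable $\xi$,

$$\mathbb E\log\xi=\operatorname{Var}(\log\xi)=1,\qquad\mathbb E\,\psi(\xi)=\frac1{1-\rho},\qquad\mathbb E\sqrt\xi=2.$$

By the law of large numbers, the second term tends in probability to $\lambda/(1-\rho)$ and the third to zero. If $r=1$, the first term also tends to zero, which proves Part 1. If $r=\sqrt k$, it converges in distribution to $N(0,\gamma^2)$ by the central limit theorem, which proves Part 2.

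**Part 3.** Since $x_p=U(td_n)$,

$$\log\frac{\hat x_p}{x_p}=(\hat\gamma_n-\gamma)\log d_n+\log\frac{\hat X_{n-k,n}}{U(t)}-R_n(d_n).$$

The second term is $O_{\mathbb P}(k^{-1/2})$ by (6) with $i=k$, because $T=1+O_{\mathbb P}(k^{-1/2})$. The third is $O(k^{-1/2})$ by (4). As $d_n\to\infty$, Part 2 yields

$$\frac{\sqrt k}{\log d_n}\log\frac{\hat x_p}{x_p}\xrightarrow{d}\Gamma.$$

Finally, $\log d_n=\log k-\log(np)=o(\sqrt k)$, so $\log(\hat x_p/x_p)\xrightarrow{\mathbb P}0$. Hence $\hat x_p/x_p-1=(1+o_{\mathbb P}(1))\log(\hat x_p/x_p)$, and Part 3 follows. $\square$

*Proof of Remark 1.* On the event $\{C_n^*\le1\}$, whose probability tends to one, both maps $x\mapsto x\pm C_n^*\max\{x,U(t)\}$ are nondecreasing. Their values at $X_i$ enclose $\hat X_i$, so their values at $X_{j,n}$ enclose $\hat X_{j,n}$. Dividing by $X_{j,n}\ge U(t/2)$, for $j\ge n-k$, gives (5) with $C_n^*$ in place of $C_n$. The errors enter the proof nowhere else. $\square$

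*Proof of Remark 2.* The bounds (2) follow from (1) and the triangle inequality, and $\eta_n=O_{\mathbb P}(C_n)$ by (5). Hence $r(\hat\gamma_n-\tilde\gamma_n)=o_{\mathbb P}(1)$. In Part 3 we also get $\hat x_p/\tilde x_p-1=o_{\mathbb P}(\log d_n/\sqrt k)$, since $\log d_n=o(\sqrt k)$. Slutsky's lemma now transfers the limits from $\tilde\gamma_n$ and $\tilde x_p$ to $\hat\gamma_n$ and $\hat x_p$. $\square$

## B. Proofs of Section 3

*Proof of Corollary 1.* We follow [7]. The variable $\hat X_i$ is the $q$-norm of the step function equal to $Y_i(j/m)$ on $[j/m,(j+1)/m)$. This function differs from $Y_i$ by at most $V_i\phi(1/m)$, so $|\hat X_i-X_i|\le V_i\phi(1/m)$.

For every $M>1$, the union bound gives $\mathbb P(\max_iV_i>U_V(Mn))\le1/M$, while $U_V(Mn)/U_V(n)\to M^{\gamma'}$. Hence $\max_iV_i=O_{\mathbb P}(U_V(n))$, and so $C_n=O_{\mathbb P}(e_n)$. $\square$
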